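# The Price of a Missing Round in Quantum and Classical Pointer Jumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointer jumping is easy with $k$ messages if the right player starts, and hard otherwise. It has served to show what quantum protocols cannot do. We ask whether quantum protocols gain anything on it.

They do. Let $k$ exceed an absolute constant, let $n\ge k^2\log^2k$, and let the wrong player send the first of $k$ messages of fixed lengths. On the $n$-ary tree, the bounded-error quantum complexity with prior entanglement is $\Theta(n\log\log k/k)$, while the randomized complexity is $\Theta(n)$. On bipartite graphs with $n$ vertices per side, the same quantum upper bound holds. There the randomized complexity is $\Theta(n\log k/k)$ in the worst case and $\Theta(n\log\log k/k)$ on uniform inputs. The exact quantum complexity on graphs remains open.

The quantum lower bound rests on a form of round elimination whose local transitions need not be unitary.

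## I. Introduction

Klauck, Nayak, Ta-Shma and Zuckerman [1] proved a round hierarchy for quantum communication using two problems. In the first, $S_k$, the players follow $k$ pointers down an $n$-ary tree. In the second, $f_k$, they follow pointers in a bipartite graph. The pointers belong to the two players alternately. With $k$ messages, both problems cost $O(k\log n)$ bits if the holder of the first pointer starts. If the other player starts and $k$ is constant, both cost $\Theta(n)$, in bits or in qubits.

The hidden constants depend on $k$. For $S_k$, round elimination [3] in its quantum form gives $\Omega(n/k+k)$ [1, Section V-D], against an upper bound of $n+O(k\log n)$. For $f_k$, there is a randomized protocol of cost $O((n/k+k)\log k)$ when $k\ge2\log^*n$ [1, Section VI-B]. Are the factor $1/k$ in the first bound and the factor $\log k$ in the second artifacts of the proofs? And is there a quantum advantage hidden in these gaps?

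### Our Results

We write $R$ for public-coin randomized complexity and $\tilde Q$ for quantum complexity with prior entanglement. Both refer to error $1/3$ and $k$ messages of fixed lengths, with the wrong player starting. A subscript $U$ means that the error is averaged over uniform inputs. Our main range is

$$k\ge k_0,\qquad n\ge k^2\log^2k, \tag{1}$$

where $k_0$ and all implied constants are absolute. This includes fixed $k$ with $n\to\infty$.

**Theorem I.1.** *In the range (1), both $\tilde Q(S_k)$ and $\tilde Q_U(S_k)$ are*
$$\Theta\left(\frac{n\log\log k}{k}\right),$$
*whereas $R(S_k)=\Theta(n)$.*

So the loss of $1/k$ is real for quantum protocols only, and the bound of [1] misses the truth by exactly the order $\log\log k$. For the largest $k$ in the range, the quantum advantage is nearly quadratic.

**Theorem I.2.** *In the range (1),*
$$R(f_k)=\Theta\left(\frac{n\log k}{k}\right),\qquad R_U(f_k)=\Theta\left(\frac{n\log\log k}{k}\right).$$
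*More generally, $R(f_k)=\Theta((n/k+k)\log k)$ for $k_0\le k\le n^{0.99}$.*

The factor $\log k$ is therefore necessary, and the uniform distribution cannot show it. Since $f_k$ reduces to $S_k$, the two theorems together give a separation for the standard problem as well.

**Corollary I.3.** *In the range (1), $\tilde Q(f_k)=O(n\log\log k/k)$, and so $R(f_k)/\tilde Q(f_k)=\Omega(\log k/\log\log k)$.*

We do not prove a matching quantum lower bound for $f_k$. We also do not know whether the upper bound in Theorem I.1 holds without prior entanglement.

Section II collects background, Section III proves three lemmas, and Section IV fixes the model. Sections V and VI treat the tree and the graph.

### Related Results

We know of no earlier improvement to the quantum communication bounds for $S_k$ stated above. Work on $f_k$ is reviewed in Section VI-A. Constant-round quantum advantages are known for other total functions [15].

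Our protocol accumulates small rotations, as do Grover's algorithm [10] and the protocol for AND of Jain, Radhakrishnan and Sen described in [11]. It moves qubits by port-based teleportation [12], in the convex-split form of Anshu, Devabathini and Jain [13]. Port-based teleportations were chained across rounds, for another purpose, in [14]. Our transition lemma is a variant of the substate theorem [8] for small relative entropy, proved by smoothing as in Datta and Renner [9].

## II. Information Theory Background

Logarithms are binary and Hilbert spaces are finite dimensional. We write $S(\rho\|\sigma)$ for relative entropy and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for fidelity. We use Uhlmann's theorem, monotonicity of relative entropy, strong subadditivity and gentle measurement freely; see [19].

If $\rho\le2^c\sigma$, then $S(\rho\|\sigma)\le c$. Every positive semidefinite $\rho_{HM}$ satisfies
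$$\rho_{HM}\le\dim(M)\,\rho_H\otimes I_M. \tag{2}$$
Hence, if a player's reduced operator is at most $2^c\sigma$ and he receives $\ell$ qubits, the new one is at most $2^{c+2\ell}\,\sigma\otimes(I/2^\ell)$.

For distributions $p,q$ we have $\|p-q\|_1^2\le2S(p\|q)$ and $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le S(p\|q)$. Since $(1-2^{-1/2})^2>1/12$, the latter gives
$$p\{i:\ p_i/q_i\notin[1/2,2]\}\le12\,S(p\|q). \tag{3}$$
We use the Chernoff bound in the form $\Pr[\mathrm{Bin}(n,p)\ge r]\le2^{-r}$ for $r\ge6np$.

**Fact II.1 (Convex split lemma [13]).** *Let $\rho_{\mathcal{RS}}$ and $\tau$ be states with $\rho_{\mathcal{RS}}\le\lambda\,\rho_{\mathcal R}\otimes\tau$. Then*
$$F\Big(\frac1N\sum_{j=1}^N\rho_{\mathcal{RS}_j}\otimes\bigotimes_{i\ne j}\tau_{\mathcal S_i},\ \rho_{\mathcal R}\otimes\tau^{\otimes N}\Big)\ge\frac1{1+\lambda/N}.$$

**Fact II.2 (Carlen, Lieb, Loss [16]).** *For a uniform permutation $\pi$ of $[n]$ and functions $g_i\ge0$,*
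$$\mathbf E\prod_ig_i(\pi(i))\le\prod_i\big(\mathbf E\,g_i(\pi(i))^2\big)^{1/2}.$$

Let $p$ be a distribution on permutations and $q$ the uniform one, with marginals $p_i,q_i$. Apply $S(p\|q)\ge\mathbf E_p\log g-\log\mathbf E_q\,g$ to $g(\pi)=\prod_i\sqrt{np_i(\pi(i))}$. Fact II.2 gives $\mathbf E_q\,g\le1$, so
$$\sum_iS(p_i\|q_i)\le2S(p\|q). \tag{4}$$
By subadditivity of entropy, (4) also holds when $q$ is uniform on a product set.

## III. Local Transitions And Ports

### A. A Tail Bound From Relative Entropy

**Lemma III.1.** *For states $\rho,\sigma$ and $\lambda>1$, the positive part of $\rho-\lambda\sigma$ satisfies*
$$\mathrm{Tr}(\rho-\lambda\sigma)_+\le S(\rho\|\sigma)/\log\lambda.$$

*Proof.* Let $p,q$ be the probabilities that $\rho,\sigma$ give to the support of the positive part. By monotonicity and two uses of $u\ln(u/v)\ge u-v$,
$$(\ln2)\,S(\rho\|\sigma)\ge p\ln\lambda+p\ln\frac p{\lambda q}+(1-p)\ln\frac{1-p}{1-q}\ge p\ln\lambda-(\lambda-1)q.$$
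This is at least $(p-\lambda q)\ln\lambda$, because $\lambda-1\le\lambda\ln\lambda$. ∎

Applying the lemma with $\lambda/2$ gives, for distributions and $\lambda\ge4$,
$$p\{i:\ p_i\ge\lambda q_i\}\le4S(p\|q)/\log\lambda. \tag{5}$$

### B. Local Transition With Gain

A *family* $\xi=(\xi_w)$ consists of vectors, not necessarily normalized, indexed by a uniformly random $w$. Its norm is given by $\|\xi\|^2=\mathbf E_w\|\xi_w\|^2$.

For a family in $\mathcal H\otimes\mathcal K$, put $\rho_w=\mathrm{Tr}_{\mathcal K}\,\xi_w\xi_w^*$, $\bar\rho=\mathbf E_w\rho_w$ and $s=\|\xi\|^2$. Define
$$\omega_{W\mathcal H}=s^{-1}\,\mathbf E_w|w\rangle\langle w|\otimes\rho_w,\qquad\mathcal I(\xi)=s\,S(\omega_{W\mathcal H}\|u_W\otimes\omega_{\mathcal H}),$$
where $u_W$ is maximally mixed, and set $\mathcal I(0)=0$. For unit vectors, $\mathcal I$ is the mutual information between $W$ and $\mathcal H$.

In that case, the Average Encoding Theorem and Local Transition Lemma of [1] produce $\xi$ from a fixed vector by isometries on $\mathcal K$, with squared error $O(\mathcal I)$. Operators of larger norm give a smaller error.

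**Lemma III.2.** *Let $\Phi\in\mathcal H\otimes\mathcal K'$ purify $\bar\rho$. For every $\gamma>1$ there are operators $K_w:\mathcal K'\to\mathcal K$ with $\|K_w\|\le\gamma$ and*
$$\mathbf E_w\|\xi_w-(I\otimes K_w)\Phi\|^2\le\frac{\mathcal I(\xi)}{2\log\gamma}.$$

*Proof.* Let $D_w=(\rho_w-\gamma^2\bar\rho)_+$. Lemma III.1, applied to the two states defining $\mathcal I$, gives $\mathbf E_w\mathrm{Tr}D_w\le\mathcal I(\xi)/(2\log\gamma)$.

View bipartite vectors as matrices with rows indexed by $\mathcal H$. The block matrix $M=(\gamma\Phi\ \ D_w^{1/2})$ satisfies $\xi_w\xi_w^*\le MM^*$. Hence $\xi_w=MC$ for a contraction $C$, namely the pseudoinverse of $M$ times $\xi_w$. In blocks, $\xi_w=\gamma\Phi C_1+D_w^{1/2}C_2$ with contractions $C_1,C_2$. Take $K_w=\gamma C_1^{\mathsf T}$. The squared error is $\|D_w^{1/2}C_2\|_2^2\le\mathrm{Tr}D_w$. ∎

### C. Sending Through Ports

A *port* for a state $\tau$ on $\mathcal S$ is a shared purification of $\tau$ whose part $\mathcal S$ is with the receiver. We need a worst-case form of the protocol in [13].

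**Lemma III.3.** *Let $J:\mathcal G\to\mathcal S\otimes\mathcal T$ be an isometry with $d=\dim\mathcal G$ and $\mathrm{Tr}_{\mathcal T}JJ^*\le2^c\tau$. Suppose the players share $N=\lceil2^cd^2/\epsilon^2\rceil$ ports for $\tau$.*

*The sender can act on $\mathcal G$ and his parts of the ports, and output $\mathcal T$ and an index $j\in[N]$, with the following effect. For every input, possibly entangled with other registers, the state of $\mathcal S_j$, $\mathcal T$ and those registers is within trace distance $O(\epsilon)$ of the result of applying $J$.*

*Proof.* Apply $J$ to half of a maximally entangled state on $\mathcal{RG}$, and call the result $\rho$. By (2),
$$\rho_{\mathcal{RS}}\le d\,I\otimes\rho_{\mathcal S}\le d\,2^c\rho_{\mathcal R}\otimes\tau.$$
Consider the ideal isometry
$$\xi\mapsto N^{-1/2}\sum_j|j\rangle\otimes(J\xi)_{\mathcal S_j\mathcal T}\otimes(\text{fresh ports }i\ne j),$$
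in which the sender's part of port $j$ is set to a fixed state. On the maximally entangled input, its marginal on $\mathcal{RS}_1\cdots\mathcal S_N$ is the first state in Fact II.1. The players' initial marginal is the second.

By Uhlmann's theorem, an isometry of the sender reaches the ideal vector with squared error at most $2(1-F)\le2\epsilon^2/d$. The real and ideal linear maps on $\mathcal G$ therefore differ by at most $\sqrt2\,\epsilon$ in Frobenius norm, and hence in operator norm. The sender applies this isometry and measures $j$. ∎

## IV. The Communication Complexity Model

As in [1], messages alternate and their lengths $\ell_1,\dots,\ell_k$ are fixed in advance. The cost is $\ell=\sum_t\ell_t$. Quantum players may share any input-independent state. The receiver of the last message gives the answer.

In both problems each vertex $u$ has a label $f(u)$, known to its *owner*. The labels define a path $a_0,a_1,\dots,a_k$, with $a_0$ fixed and $a_{t+1}=f(a_t)$. The answer is determined by $f(a_k)$. We name the players so that Alice owns $a_t$ for even $t$ and Bob for odd $t$. Bob starts. Thus *message $t$ goes from the owner of $a_t$ to the owner of $a_{t-1}$.*

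The notation $o(1)$ refers to $k\to\infty$, uniformly in $n$. In the range (1) we have $\log n=o(n/k^2)$.

## V. Pointer Jumping On A Tree

### A. The Problem And Its Complexity

The problem $S_k$ lives on the complete $n$-ary tree of depth $k$ with root $a_0$. An internal vertex is labelled by one of its children, and a leaf by a bit. Alice owns the even levels and Bob the odd ones. The answer is $f(a_k)$. Up to the names of the players, this is the problem defined recursively in [1].

Theorem I.1 follows from three statements, each in the range (1).

**Theorem V.1.** *With prior entanglement, $S_k$ can be solved with worst-case error $O(1/k)$ by $k$ classical messages, Bob starting, each of $O((n/k^2)\log\log k)$ bits.*

**Theorem V.2.** $\tilde Q_U(S_k)=\Omega(n\log\log k/k)$.

**Theorem V.3.** $R(S_k)=\Theta(n)$.

### B. The Protocol

One *live* qubit travels down the path, a step ahead of the last vertex its holder knows. It is hidden among $n-1$ decoys that are close to $|0\rangle$. Small rotations, applied to all $n$ qubits, gradually turn it from $|0\rangle$ to $|1\rangle$. The decoys are replaced in every round, so they never turn far. Measuring at the end gives a short list containing $a_k$.

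Put
$$m=\frac n{k^2},\qquad\mu=\frac1{k^2\log k},\qquad w_0=7n\mu,\qquad\theta=\frac\pi{2\lfloor k/2\rfloor}.$$
Let $\tau_0=\mathrm{diag}(1-\mu,\mu)$ and $\tau=\tau_0^{\otimes n}$. Let $Y$ be the real rotation of a qubit by $\theta$, and $Z=\mathrm{diag}(1,-1)$. Let $G$ be the set of $n$-bit strings of weight at most $w_0$, and $\mathcal G$ its span. Note that $m\ge\log^2k$ and $n\mu\ge\log k$. Both $\log|G|$ and $w_0\log(1/\mu)$ are $O(m)$.

**Lemma V.4.** *Using ports for $\tau$, a state in $\mathcal G$ can be delivered with error $O(k^{-2})$, in the sense of Lemma III.3,*

1. *unchanged, with an index of $O(m)$ bits; or*
2. *with $Z^{r_i}Y$ applied to qubit $i$ for each $i$, with an index of $O(m\log\log k)$ bits. Here $r$ is a random string that the sender learns.*

*Proof (of Theorem V.1).* We first treat deliveries as exact and as defined on all $n$-qubit states. The invariant before message $t$ is as follows. The sender knows $a_{t-1}$ and holds one qubit for each of its children. The qubit of $a_t$ is the live one, and the others are independently in state $\tau_0$ or $|0\rangle$. Bob begins with $|0\rangle^{\otimes n}$.

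For each $t<k$ the players share $N$ arrays, where $N$ is the number of ports needed in Lemma V.4. An array consists of $n^2$ purifications of $\tau_0$, which we identify with the grandchildren of $a_{t-1}$. The round proceeds in three steps.

1. If $t\ge3$ is odd, Bob looks up the bit $r_i$ that belonged to $a_{t-2}$ in round $t-2$. He applies $Z^{r_i}$ to all his $n$ qubits.
2. The sender owns every child $u$ of $a_{t-1}$. As port $j$ he uses the $n$ pairs of array $j$ located at the grandchildren $f(u)$, so the qubit of $u$ is delivered to position $f(u)$. He uses part 2 of Lemma V.4 for odd $t$ and part 1 for even $t$. He sends the index $j$ and, if $t>1$, the position of $a_{t-1}$ among its siblings.
3. The receiver now knows $a_t$. From array $j$ she keeps the $n$ qubits at the children of $a_t$.

The receiver need not know which pairs formed the port. Her qubit at $a_{t+1}$ is the live one. Her other $n-1$ qubits come from untouched pairs, so the invariant holds.

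Step 1 cancels the previous $Z$ on the live qubit and leaves $\tau_0$ unchanged. There are $\lfloor k/2\rfloor$ odd rounds before round $k$, so the live qubit ends in $\pm|1\rangle$. In round $k$ the sender measures his qubits and obtains a string $s$. If $s\in G$, he sends the position of $a_{k-1}$, the string $s$, and the labels of the leaves marked by $s$. This takes $O(m)$ bits and includes $f(a_k)$.

In the real protocol, the sender precedes each delivery by the two-outcome measurement that tests membership in $\mathcal G$. If it fails, he continues arbitrarily. On a state satisfying the invariant, the weight exceeds $w_0$ with probability at most $2^{-6n\mu}\le k^{-6}$. So each real round, applied to the ideal state, differs from the ideal round by $O(k^{-2})$ in trace distance. The total error is $O(1/k)$. ∎

*Proof (of Lemma V.4).* We apply Lemma III.3 with $\epsilon=k^{-2}$ and $d=|G|$, so the index has $c+O(m)$ bits. A string $s$ of weight $|s|$ has $\tau(s)\ge\mu^{|s|}2^{-O(m)}$.

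For part 1, let $J$ be the inclusion of $\mathcal G$. Then $JJ^*\le\mu^{-w_0}2^{O(m)}\tau$, so $c=O(m)$.

For part 2, let
$$J_1|g\rangle=\sum_s\langle s|Y^{\otimes n}|g\rangle\,|s\rangle_{\mathcal S}|s\rangle_{\mathcal T}.$$
Measuring $\mathcal T$ in the Hadamard basis, with outcome $r$, has the required effect. We truncate $J_1$ before using it.

Let $p=\sin^2\theta=\Theta(k^{-2})$. For $g\in G$, the weight of $s\oplus g$ in $J_1|g\rangle$ has law $\mathrm{Bin}(n,p)$. Let $A$ be $J_1$ followed by the projection onto $|s|\le w_0+bm$. For a large enough constant $b$,
$$\|J_1-A\|^2\le|G|\,2^{-bm}\le k^{-4}.$$
So $J=A(A^*A)^{-1/2}$ is an isometry within $O(k^{-2})$ of $J_1$, and $JJ^*\le2AA^*$.

The operator $\mathrm{Tr}_{\mathcal T}AA^*$ is diagonal. Its entry at $s$ is at most $|G|\,p^{|s|-w_0}$, and vanishes for $|s|>w_0+bm$. As $p/\mu=\Theta(\log k)$, the ratio of this entry to $\tau(s)$ is at most
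$$|G|\,p^{-w_0}\,(p/\mu)^{w_0+bm}\,2^{O(m)}=2^{O(m\log\log k)}.\qquad∎$$

### C. The Quantum Lower Bound

Round elimination removes all the information in a message of length $\ell_t$, at an error of order $\sqrt{\ell_t/n}$. We remove only part of it, at a smaller error. The rest is carried along as a non-unitary local operator, and we show that these remainders do not accumulate.

Fix a protocol and defer its measurements. Each move is then an input-dependent isometry followed by a transfer of qubits.

*Level $t$* refers to an instance of $S_{k-t+1}$, thought of as the subtree at $a_{t-1}$. Call the owner of its root $P$ and the other player $\bar P$. Their inputs are
$$z=(a,y_1,\dots,y_n),\qquad x=(x_1,\dots,x_n),$$
where $a\in[n]$ is the root pointer and $(x_i,y_i)$ is the $i$th subinstance. A *level-$t$ family* is a family of bipartite vectors $\psi_{z,x}$.

Writing $w=x_a$ and $y=y_a$, define
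$$(\mathcal D\psi)_{w,y}=\nu^{-1/2}\sum_{a,\,x_{-a},\,y_{-a}}\psi_{z,x}\otimes|a,y_{-a}\rangle_P\,|a,x_{-a}\rangle_{\bar P},$$
where $\nu$ is the number of terms. The map $\mathcal D$ is linear and preserves norms. Its output is a level-$(t+1)$ family, in which the players have exchanged roles. For $t=k$, the index $w$ is the answer bit and $y$ is empty.

Let $\psi_1$ be the family of states after message 1, and let $\psi_{t+1}=\mathcal W_{t+1}\mathcal D\psi_t$. Here $\mathcal W_{t+1}$ is the next move of $P$, who reads the rest of his original input from the registers created by $\mathcal D$. As a map on families, it depends only on $y$. The success probability on uniform inputs is $\mathrm{val}(\psi_k)^2$, where
$$\mathrm{val}(\psi)^2=\mathbf E_w\|M_w(\mathcal D\psi)_w\|^2$$
and $M_0,M_1$ are complementary projectors on the side of $P$. Note that $\mathrm{val}$ is a seminorm and $\mathrm{val}(\psi)\le\|\psi\|$.

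Put $\alpha=(\log k)^{1/4}$ and $\beta=k^{1/4}$. We may assume $4\le\alpha\le\beta$.

**Definition V.1.** For $c\ge0$, a level-$t$ family is *$c$-tame* if it can be written as
$$\phi_{z,x}=(V_z+\Delta_z)\,\xi_x,$$
where $V_z,\Delta_z$ are linear maps on the side of $P$ and the following hold.

1. For a single state $\sigma$, the reduced operator of every $\xi_x$ on the side of $P$ is at most $2^c\sigma$.
2. $\|V_z\|\le3$ and $\|\Delta_z\|\le2\alpha$ for all $z$.
3. In the norm of families, $\|\xi\|\le2$ and $\|\Delta\xi\|\le1/\beta$.

**Lemma V.5.** *Let $\phi$ be a $c$-tame level-$t$ family with $\|\phi\|\le1.01$, and suppose $\eta=(4c+1)/n\le k^{-3/4}$.*

1. *If $t<k$, then $\mathcal W_{t+1}\mathcal D\phi$ is within $10\sqrt{\eta/\log\log k}$ of a $(2\ell_{t+1}+\log k)$-tame family.*
2. *If $t=k$, then $\mathrm{val}(\phi)\le0.73+o(1)$.*

*Proof (of Theorem V.2).* Suppose $\ell\le\epsilon_0n\log\log k/k$ with $\epsilon_0=10^{-7}$. Put $c_t=2\ell_t+\log k$ and $\eta_t=(4c_t+1)/n$. By (1),
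$$\sum_t\eta_t\le9\epsilon_0\frac{\log\log k}k\le k^{-3/4}.$$
The family $\psi_1$ depends only on $x$. By (2) it is $c_1$-tame, with $V=I$ and $\Delta=0$.

Apply part 1 repeatedly. The maps $\mathcal W_{t+1}\mathcal D$ preserve distances, so by Cauchy–Schwarz each $\psi_t$ is within
$$10\sum_{j<t}\sqrt{\eta_j/\log\log k}\le30\sqrt{\epsilon_0}<0.01$$
of a $c_t$-tame family. This also supplies the norm bound needed for the next application. By part 2, $\mathrm{val}(\psi_k)\le0.74+o(1)<\sqrt{2/3}$. So the protocol errs with probability more than $1/3$. ∎

*Proof (of Lemma V.5).* We first move to the subinstance. With each sum divided by the square root of the number of values of $(a,x_{-a})$ and of $y_{-a}$ respectively, let
$$\hat\xi_w\propto\sum_{a,\,x_{-a}}\xi_x\otimes|a\rangle_P|a,x_{-a}\rangle_{\bar P},\qquad\hat V_y\propto\sum_{a,\,y_{-a}}V_z\otimes|a,y_{-a}\rangle\langle a|_P .$$
Define $\hat\Delta_y$ like $\hat V_y$. Then $\mathcal D(V\xi)=\hat V\hat\xi$ and $\mathcal D(\Delta\xi)=\hat\Delta\hat\xi$. Moreover $\|\hat V_y\|\le3$ and $\|\hat\Delta_y\|\le2\alpha$.

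Let $\mathcal H$ be the side of $P$, and let $s$ and $\omega$ be as in Section III-B for the family $\xi$. By strong subadditivity,
$$\mathcal I(\hat\xi)=\frac sn\sum_a\big(\log\dim X_a-S(X_a|\mathcal H)_\omega\big)\le\frac sn\big(\log\dim X-S(X|\mathcal H)_\omega\big)=\frac{\mathcal I(\xi)}n.$$
Since $\omega\le(2^c/s)\,u_X\otimes\sigma$ and $s\le4$,
$$\mathcal I(\xi)\le s\,S(\omega\|u_X\otimes\sigma)\le s(c-\log s)\le4c+1.$$
Thus $\mathcal I(\hat\xi)\le\eta$.

Lemma III.2 gives one vector $\Phi$ and, for each $\gamma>1$, operators $K^{(\gamma)}_w$ on the side of $\bar P$ with
$$\|K_w^{(\gamma)}\|\le\gamma,\qquad e_\gamma:=\|\hat\xi-K^{(\gamma)}\Phi\|\le\sqrt{\eta/\log\gamma}.$$
On the side of $P$, the marginal of $\Phi$ is the average marginal of $\hat\xi_w$. As $w$ and $y$ are independent,
$$\|\Phi\|\le2,\qquad\|\hat\Delta\Phi\|=\|\Delta\xi\|\le\frac1\beta,\qquad\|\hat V\Phi\|=\|V\xi\|\le1.01+\frac1\beta. \tag{6}$$

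*Part 1.* We use a small gain on the main term and a large gain on the remainder:
$$\phi'=K^{(\alpha)}\hat V\Phi+K^{(\beta)}\hat\Delta\Phi.$$
Operators on different sides commute, so
$$\|\mathcal D\phi-\phi'\|\le3e_\alpha+2\alpha e_\beta\le\sqrt\eta\left(\frac6{\sqrt{\log\log k}}+\frac4{(\log k)^{1/4}}\right)\le10\sqrt{\frac\eta{\log\log k}}.$$

To show that $\phi'$ is tame, give $\bar P$ an auxiliary qubit and set
$$\begin{aligned}\xi'_y&=\hat V_y\Phi\otimes|0\rangle+\beta\,\hat\Delta_y\Phi\otimes|1\rangle,\\ V'_w&=K_w^{(2)}\otimes\big(\langle0|+\beta^{-1}\langle1|\big),\\ \Delta'_w&=\big(K_w^{(\alpha)}-K_w^{(2)}\big)\otimes\langle0|+\beta^{-1}\big(K_w^{(\beta)}-K_w^{(2)}\big)\otimes\langle1|.\end{aligned}$$
Then $\phi'=(V'+\Delta')\xi'$. Condition 2 holds because $\|V'_w\|\le3$ and $\|\Delta'_w\|\le\alpha+4\le2\alpha$.

For condition 3, (6) gives $\|\xi'\|^2\le(1.01+1/\beta)^2+1\le4$. Also
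$$\|\Delta'\xi'\|\le3(e_\alpha+e_2)+2\alpha(e_\beta+e_2)\le6\alpha k^{-3/8}\le1/\beta.$$

For condition 1, note that $\xi'_y$ arises from $\Phi$ by an operator of norm at most $3+2\alpha\beta$ on the side of $P$, followed by the transfer of one qubit. By (2) and (6), its reduced operator on the side of $\bar P$ is at most
$$16(3+2\alpha\beta)^2\sigma'\le k\sigma'$$
for a state $\sigma'$ independent of $y$. So $\phi'$ is $(\log k)$-tame.

Finally, $\mathcal W_{t+1}$ acts on the registers of $P$ and depends only on $y$. We absorb it into $\xi'$, and extend $V',\Delta'$ by the identity on the message. This preserves conditions 2 and 3. By (2), it adds $2\ell_{t+1}$ to the parameter in condition 1.

*Part 2.* Take $\gamma=1.01$. Then $\mathcal D\phi$ is within $1/\beta+3e_\gamma=o(1)$ of $K^{(\gamma)}\hat V\Phi$. The projectors $M_w$ commute with $K_w^{(\gamma)}$, so
$$\mathbf E_w\|M_wK_w^{(\gamma)}\hat V\Phi\|^2\le\gamma^2\,\mathbf E_w\|M_w\hat V\Phi\|^2=\frac{\gamma^2}2\|\hat V\Phi\|^2.$$
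The claim follows from (6), since $1.01^2/\sqrt2<0.73$. ∎

### D. Randomized Protocols

Classically, the losses of the different rounds add without square roots, as Yehudayoff [4] showed for $f_k$. We set up an argument of this kind in a form that also serves Section VI.

Assume the players' inputs are independent, and that each consists either of independent uniform labels or of a uniform bijection. Each $a_t$ with $t\ge1$ ranges over a fixed set of $n$ vertices. Fix a deterministic protocol of cost $\ell$, and put
$$B=\ell+k\lceil\log n\rceil,\qquad\delta=4B/n.$$

Let the *history* $\mathcal F_t$ consist of the first $t$ messages and $a_1,\dots,a_t$. It takes at most $2^B$ values. Each value defines a rectangle, so the inputs are independent given $\mathcal F_t$. Let $p_t(u,\cdot)$ be the law of $f(u)$ given $\mathcal F_t$, so that $p_0(u,\cdot)$ is uniform. Define
$$d_t=\frac1n\sum_uS\big(p_t(u,\cdot)\|p_0(u,\cdot)\big),\qquad r_t=\frac{p_t(a_t,f(a_t))}{p_0(a_t,f(a_t))}.$$

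Applying (4) to each player gives $nd_t\le2\log(1/\Pr[\mathcal F_t])$. The values of $\mathcal F_k$ with probability below $2^{-2B}$ have total probability at most $2^{-B}$. Therefore
$$\mathbf E\,d_t\le\delta/2,\qquad\Pr[\max_td_t>\delta]\le2^{-B}. \tag{7}$$
For $s\le t$ we have $p_s=\mathbf E[p_t\mid\mathcal F_s]$. So each summand of $d_t$ is nondecreasing in expectation, and
$$\frac1n\,\mathbf E\sum_uS\big(p_t(u,\cdot)\|p_s(u,\cdot)\big)=\mathbf E\,d_t-\mathbf E\,d_s. \tag{8}$$

**Lemma V.6.** *Let $1\le t\le k$, and let $g(u)\ge0$ be a function of $f(u)$ and $p_0(u,\cdot),\dots,p_t(u,\cdot)$. For every $\Lambda\ge1$,*
$$\mathbf E\big[g(a_t)\,\mathbf 1\{r_{t-1}\le\Lambda\}\big]\le\frac\Lambda n\,\mathbf E\sum_ug(u),$$
*where $u$ ranges over the $n$ possible values of $a_t$.*

*Proof.* Given $\mathcal F_{t-1}$ and message $t$, the vertex $a_t$ depends only on the receiver's input. Revealing it does not change the law of the sender's input. So $\mathcal F_{t-1}$ and the sender's input determine every $g(u)$. Given these, $a_t$ has law $p_{t-1}(a_{t-1},\cdot)$. The indicator keeps only values of probability at most $\Lambda/n$. ∎

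Given $\mathcal F_k$, the output is independent of $f(a_k)$. In both problems, a uniform label yields each answer with probability at most $\frac12+\frac1n$. Apply the lemma to $g(u)=\frac12\|p_k(u,\cdot)-p_0(u,\cdot)\|_1$. Pinsker's inequality and (7) then give
$$\Pr[\text{correct}]\le\frac12+\frac1n+\Pr[r_{k-1}>\Lambda]+\Lambda\sqrt\delta. \tag{9}$$

*Proof (of Theorem V.3).* For the upper bound, message $t$ announces $a_{t-1}$, and the last message adds the $n$ leaf bits below $a_{k-1}$.

For the lower bound, identify tree vertices that have the same depth and the same position among their siblings. Give the resulting layered graph independent uniform labels. By Lemma V.6 and (3),
$$\Pr[r_{t-1}\le2<r_t]\le\frac{24}n\,\mathbf E\sum_{u\text{ in layer }t}S\big(p_k(u,\cdot)\|p_0(u,\cdot)\big).$$
The layers are disjoint and $r_0=1$, so $\Pr[r_{k-1}>2]\le12\delta$. By (9), success probability $2/3$ requires $\delta=\Omega(1)$. In the range (1) this means $\ell=\Omega(n)$. ∎

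## VI. The Pointer Jumping Function

Let $V_A,V_B$ be disjoint sets, each with vertices named $0,\dots,n-1$. Alice has $f_A:V_A\to V_B$ and Bob has $f_B:V_B\to V_A$. Together these form $f$. The path starts at a fixed $a_0\in V_A$, and $f_k$ is the parity of the bits of $a_{k+1}=f(a_k)$.

The players can unfold the graph into an instance of $S_k$ without communication. A tree vertex is a sequence of graph vertices from alternating sides, starting with $a_0$. One ending in $u$ points to its extension by $f(u)$ or, if it is a leaf, carries the parity of $f(u)$. Corollary I.3 therefore follows from Theorems V.1 and I.2.

### A. Previous Work

Nisan and Wigderson [2] proved the randomized bounds $\Omega(n/k^2-k\log n)$ and $O((n/k+k)\log n)$. Their protocol was improved in [1], using ideas from Ponzio, Radhakrishnan and Venkatesh [17]. A worst-case lower bound of $\Omega(n/k+k)$ is due to Klauck; see [1, Section VI-A].

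Under the uniform distribution, Yehudayoff [4] proved $\Omega(n/k-k\log n)$. Mao, Yang and Zhang [5] proved $\Omega(n/k+k)$ and conjectured that it is tight. Fischer, Oshman, Rosén and Roth [6] refuted this for $k=n^\gamma$ with $1/2<\gamma<1$, by the following result.

**Fact VI.1 ([6, Theorem 3]).** *For $k<n$ and some constant error, randomized protocols for $f_k$ need $\Omega(k\log(n/k))$ bits, however many messages they use.*

Theorem I.2 shows that the term $n/k$ is not tight either. For quantum protocols, Jain, Radhakrishnan and Sen [7] proved $\Omega(n/k^4)$.

### B. Upper Bounds

The first bound below is the protocol of [1], adapted to a one-bit answer. The second exploits vertices of large in-degree.

**Theorem VI.2.** *For $k_0\le k\le n$, we have $R(f_k)=O(n\log k/k+k\log n)$. In the range (1), $R_U(f_k)=O(n\log\log k/k)$.*

*Proof.* Split each side into at most $k^3$ blocks of size at most $\lceil n/k^3\rceil$. Suppose both players know a set $T\subseteq V_B$ after message 2. In message 3, Bob sends the block of $f(u)$ for every $u\in T$.

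Message $t$ always announces $a_{t-1}$. If its sender has been told the block of $a_t$, he also sends the block of $f(u)$ for each $u$ in that block. When $t=k$ he sends parities instead. The receiver knows $a_t$ and so learns the block of $a_{t+1}$. Once started, this process continues to the end.

The protocol thus succeeds if $a_t\in T$ for some odd $t$ with $3\le t<k$. There are at least $k/3$ such $t$. It also succeeds if $a_0,\dots,a_k$ contains a repetition, since the last receiver then knows $a_{k+1}$. Apart from describing $T$, the cost is $O(|T|\log k+n/k+k\log n)$.

For worst-case inputs, let $T$ be a public random set of size $\lceil5n/k\rceil$. The error is at most $(1-5/k)^{k/3}<0.2$.

For uniform inputs, put
$$\lambda=\left\lfloor\frac{\log k}{2\log\log k}\right\rfloor,\qquad s=\left\lceil\frac{5n}{k\lambda}\right\rceil,\qquad n'=6s\lambda^\lambda.$$
Since $\lambda^\lambda\le\sqrt k$, we have $n'\le n$. A vertex of $V_B$ has in-degree at least $\lambda$ with probability at least
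$$\binom n\lambda n^{-\lambda}(1-1/n)^{n-\lambda}\ge\lambda^{-\lambda}/3.$$
These events are negatively correlated [18]. By Chebyshev's inequality, with probability $1-o(1)$ there are $s$ such vertices among the first $n'$. Alice takes $s$ of them as $T$ and describes $T$ in message 2. Both $\log\binom{n'}s$ and $s\log k$ are $O(n\log\log k/k)$.

Now $|f_A^{-1}(T)|\ge5n/k$. Fix $f_A$ and reveal $f_B$ along the path. Until a repetition occurs, $a_2,a_4,\dots$ are independent and uniform. So the error is at most $0.2+o(1)$. ∎

### C. Matching Lower Bounds

**Theorem VI.3.** *There is a constant $c_0>0$ such that, for $k_0\le k\le n$,*
$$R(f_k)\ge c_0\frac{n\log k}k-k\lceil\log n\rceil,\qquad R_U(f_k)\ge c_0\frac{n\log\log k}k-k\lceil\log n\rceil.$$
*The first bound holds on average over uniformly random bijections.*

Theorems VI.2 and VI.3 give Theorem I.2 in the range (1). For $k\le n^{0.99}$, Fact VI.1 and error reduction give $R(f_k)=\Omega(k\log n)$, which absorbs the subtracted term. It remains to note that $n\log k/k+k\log n=\Theta((n/k+k)\log k)$, as one sees by treating $n\le k^3$ and $n>k^3$ separately.

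The idea of the proof is that the players must, at some point, make the next edge of the path $k^{1/5}$ times likelier than it was initially. The last three messages rarely achieve this. Older messages must pay $\Omega(\log k)$ bits per edge, and they cannot aim at the path, because three steps spread it out.

*Proof (of Theorem VI.3).* We use the notation of Section V-D. Let $L=\log k$ for bijections and $L=\log\log k$ for uniform functions. We must show that success probability $2/3$ forces $\delta=\Omega(L/k)$, so we may assume $\delta\le(\log k)/k$. Put $\Lambda=k^{1/5}$. Then $\Lambda^2\sqrt\delta=o(1)$.

Say that step $t$ *jumps* if
$$\frac{p_t(a_t,a_{t+1})}{p_s(a_t,a_{t+1})}\notin[1/2,2]\quad\text{for some }s\text{ with }\max(0,t-3)\le s<t.$$
Call step $t$ *regular* if it does not jump and $r_t\le\Lambda$. Step 0 is regular. We bound the probability that some step is irregular by considering the first one.

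*The first irregular step jumps.* By Lemma V.6, (3) and (8), this has probability at most
$$12\Lambda\sum_t\ \sum_{\max(0,t-3)\le s<t}(\mathbf E\,d_t-\mathbf E\,d_s)\le72\Lambda\,\mathbf E\,d_k=o(1).$$

*The first irregular step does not jump.* Let $E_t$ be the event that this happens at step $t$. For $t\le3$, the absence of a jump implies $r_t\le2$, so we may assume $t\ge4$. Fix a history $\mathcal F_{t-3}$ with $d_{t-3}\le\delta$, and write $p=p_{t-3}$ and $a=a_{t-3}$.

Let $j\in\{t-2,t-1,t\}$. Given $\mathcal F_j$, the probability that $a_{j+1}=v$ and step $j$ does not jump is at most $2p(a_j,v)$. Condition successively on these three histories. The probability that the path continues from $a$ through given vertices $b,c,u,v$, with no jump at these steps, is then at most
$$8\,p(a,b)\,p(b,c)\,p(c,u)\,p(u,v).$$
On $E_t$ we also have $p(a,b)\le\Lambda/n$, $p(c,u)\le2\Lambda/n$ and $p(u,v)>\Lambda/(2n)$.

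Let $q$ be $p$ with all entries above $2\Lambda/n$ replaced by zero, and define
$$h(u)=\sum_{v:\ p(u,v)>\Lambda/(2n)}p(u,v),\qquad\kappa(u)=\sum_cp(c,u).$$
Thus $\kappa(u)$ is the conditional expected in-degree of $u$. Every sum here runs over the appropriate side of the graph. Using $p(b,c)\le1/n+|p(b,c)-1/n|$ and then Pinsker's inequality,
$$\begin{aligned}\sum_{b,c}q(a,b)\,p(b,c)\,q(c,u)&\le\frac{\kappa(u)}n+\frac{4\Lambda^2}{n^2}\sum_{b,c}\Big|p(b,c)-\frac1n\Big|\\&\le\frac{\kappa(u)+4\Lambda^2\sqrt{2\delta}}n\le\frac{\kappa(u)+1}n.\end{aligned}$$
Consequently
$$\Pr[E_t\mid\mathcal F_{t-3}]\le\frac8n\sum_u(\kappa(u)+1)\,h(u). \tag{10}$$
By (5), $\frac1n\sum_uh(u)=O(\delta/\log k)$.

For bijections, $\kappa(u)=1$ for all $u$, so (10) is $O(\delta/\log k)$.

For uniform functions, $\kappa/n$ is the average of $n$ rows of $p$. By convexity, its relative entropy to the uniform distribution is at most $\delta$. By (5), the vertices with $\kappa(u)\ge\sqrt{\log k}$ have mass $O(\delta/\log\log k)$ under $\kappa/n$. Since $h\le1$, they contribute $O(\delta/\log\log k)$ to (10). The other vertices contribute $O(\delta/\sqrt{\log k})$.

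In both cases (10) is $O(\delta/L)$. Sum over $t$, and use (7) for the histories we excluded. Some step is irregular with probability at most $O(k\delta/L)+o(1)$. By (9),
$$\Pr[\text{correct}]\le\frac12+O\left(\frac{k\delta}L\right)+o(1).$$
Hence $\delta=\Omega(L/k)$. Fixing the coins extends the bound to randomized protocols. ∎
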